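\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,url}

\newtheorem{result}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{definition*}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ps}{p^*}
\newcommand{\pt}{\tilde p}
\newcommand{\Ot}{\tilde O}
\newcommand{\Count}{\mathsf{Count}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\algbox}[2]{\par\medskip\noindent
  \fbox{\parbox{0.97\linewidth}{\textbf{#1}\par\smallskip #2}}\par\medskip}

\title{A Short Proof that Oracle-Access\\ Outcome Indistinguishability Is Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

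\begin{abstract}
A predictor is \emph{outcome indistinguishable} if the outcomes it generates cannot be told apart from real ones. Dwork, Kim, Reingold, Rothblum and Yona proved that, when distinguishers may query the predictor, fooling $m$ distinguishers that run in time $\Ot(n^3)$ can be as hard as counting $m$-cliques in $n$-vertex graphs. Their proof rests on the error-tolerant worst-case to average-case reduction of Goldreich and Rothblum, followed by a Goldreich--Levin transformation.

We prove the same theorem, with the same parameters, from first principles. In our construction, an outcome is the parity of a few binary digits of clique counts in uniformly random multipartite graphs. The imported machinery is replaced by one use of the distributive law and one use of the Cauchy--Schwarz inequality.
\end{abstract}

\section{Introduction}

How complicated must a model be if it only has to survive simple audits? Dwork, Kim, Reingold, Rothblum and Yona~\cite{DKRRY} found that the answer depends on what the auditor may see. If she sees only the prediction for the case in front of her, then some model not much more complex than the audit will pass. If she may ask for predictions on cases of her own choosing, then, under standard assumptions, every passing model may have to be far more complex than she is. This lower bound is the central theorem of their paper, and the basis of their argument for giving auditors oracle access. Our aim is to give it a proof that can be checked in full without consulting any other work.

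\subsection{Auditors that Query the Predictor}

\paragraph{Basic notation.}
Individuals $y$ are drawn from a distribution $H$ on a finite set $Z$. A \emph{predictor} is a map $Z\to[0,1]$. Nature draws the outcome of $y$ as $o^*\sim\mathrm{Ber}(\ps(y))$, and a model $\pt$ draws it as $\tilde o\sim\mathrm{Ber}(\pt(y))$. Distinguishers are randomized oracle algorithms. The clique size $m\ge2$ is a constant, and the factors hidden by $O$, $\Ot$ and $\polylog$ may depend on it.

\begin{definition*}[Oracle-access outcome indistinguishability \cite{DKRRY}]
The \emph{advantage} of a distinguisher $A$ against $\pt$ is
\[
\left|\Pr\big[A^{\pt}(y,o^*)=1\big]-\Pr\big[A^{\pt}(y,\tilde o)=1\big]\right|.
\]
The predictor $\pt$ is \emph{$(\A,\varepsilon)$-OI} if no $A\in\A$ has advantage greater than $\varepsilon$.
\end{definition*}

\subsection{Our Contributions}

We give a new proof of Theorem~5 of \cite{DKRRY}, whose formal version is the corollary in Section~6.2 of that paper.

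\begin{result}[Informal]
Suppose that $m$-cliques in $n$-vertex graphs can be counted in time $t(n)$, but not in randomized time $o(\ell(n))$. Then there is a choice of Nature, on $\Ot(n^2)$-bit individuals and sampleable in time $\Ot(t(n))$, and a class $\A$ of $m$ distinguishers, each using $\Ot(n^3)$ time and $\Ot(n)$ queries, such that no predictor running in time $\ell(n)\cdot\log^{-\omega(1)}n$ is $(\A,\frac1{100m})$-OI.
\end{result}

The formal statements are Theorem~\ref{thm:main} and Corollary~\ref{cor:main}. Like the original, the proof also applies to circuits. We do not revisit the other results of \cite{DKRRY}. The proof is simpler in three ways.

\begin{enumerate}[(1)]
\item \emph{It imports no average-case hardness theorem.} The original invokes the reduction of Goldreich and Rothblum~\cite{GR18}, which passes to weighted cliques modulo primes, corrects errors in low-degree polynomials, and removes the weights with gadgets. We use no primes, interpolation, polynomial decoding or gadgets.

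\item \emph{A fragile random self-reduction suffices.} The original needs a reduction that tolerates an error rate independent of both $n$ and $m$. Its authors leave open whether the less tolerant reductions of \cite{BBB,Gol20a,DLW} could be used. We use a reduction that needs \emph{all} of its queries answered correctly, and such a reduction takes a few lines (Lemma~\ref{lem:random}).

\item \emph{There is no separate conversion to Boolean functions.} The original applies the Goldreich--Levin predicate~\cite{GL} and then rebuilds both self-reductions for the resulting function. For us, a single step supplies both Boolean outcomes and error tolerance (Lemma~\ref{lem:parity}).
\end{enumerate}

\subsection{Technical Overview}

\paragraph{Climbing the levels.}
We keep the plan of \cite{DKRRY}. The population is split into $m$ equally likely levels, and a clique count on level $j$ is a sum of at most $n$ clique counts on level $j-1$. If the predictor is accurate on level $j-1$, then the $j$th distinguisher can use it to work out the true outcomes on level $j$. This forces the predictor to be accurate there too.

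The obstacle is that an advantage of $1/(100m)$ lets the predictor be wrong on a constant fraction of every level, while the next distinguisher needs exact counts.

\paragraph{Exact counts from a noisy predictor.}
Write each edge indicator as a sum of two random numbers modulo $2^L$, and write both numbers in binary. Every digit is a fair coin. Multiplying out expresses the clique count of any multipartite graph through the counts of $\polylog n$ uniformly random ones. So it is enough to read the digits of random clique counts with error $1/\polylog n$.

To get the error that low, we let an individual name $K=\polylog n$ such digits, and let the outcome be their parity. A digit is read by planting it in a random position of a random individual, then swapping it for a digit known to be zero and checking whether the prediction flips. A function of $K$ independent coordinates depends only weakly, on average, on any one of them. Consequently, this procedure works for all but an $O(1/K)$ fraction of the digits.

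\subsection{Broader Context and Related Notions}

\paragraph{Outcome indistinguishability.}
The closest work is \cite{DKRRY}. The theorem, the division into levels, and the distinguisher that recomputes the outcome by a downward self-reduction are all theirs. We know of no other proof of the theorem. The black-box lower bound in \cite{DLLT} is of a different kind: it concerns distinguishers with no access to the predictor, and is polynomial in $1/\varepsilon$.

\paragraph{Counting cliques in random graphs.}
Reductions to uniformly random multipartite graphs are due to Boix-Adser\`a, Brennan and Bresler~\cite{BBB}; see also Goldreich's exposition~\cite{Gol20b} and the extensions in \cite{DLW,HS21}. Lemma~\ref{lem:random} is a version of their result, and it borrows their binary expansion, which goes back to \cite{GR17}. Where they interpolate over prime fields, we use additive self-correction in the manner of \cite{BLR}, modulo a power of two. Goldreich~\cite{Gol20a} gave a reduction in a similar spirit for counting modulo~$2$.

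\paragraph{Hardness amplification.}
Lemma~\ref{lem:parity} is an easy, low-error case of Yao's XOR lemma (see \cite{GNW}). Planting an instance in a random coordinate, and the variance bound that goes with it, are standard \cite{FK,IJKW,HS23}. Comparing two correlated queries is the usual way to decode the Hadamard code, and is also used in \cite{DKRRY}. Hirahara and Shimizu~\cite{HS21} applied direct products and XOR lemmas to subgraph counting. They handle much larger error rates, and so need list decoding and an interactive proof to select from the list. Neither is needed here.

\paragraph{Organization.}
Section~\ref{sec:lemmas} proves the two lemmas. Section~\ref{sec:hard} constructs Nature and the distinguishers, and proves the lower bound.

\section{Clique Counts and Their Parities}
\label{sec:lemmas}

Fix $n\ge m$. Let $L$ be the least power of two with $2^L>n^m$, and set
\[
\nu=\lfloor n/m\rfloor,\qquad Q=(2L)^{\binom m2},\qquad K=100\,QL .
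\]
Each of $L$, $Q$ and $K$ is at most $\polylog n$.

\subsection{From Arbitrary Graphs to Random Graphs}

For $0\le j\le m$, let $\G_j$ be the set of $m$-partite graphs on parts $V_1,\dots,V_m$, where the first $j$ parts have $\nu$ vertices each and the remaining parts have one vertex each. A graph $G\in\G_j$ is given by a bit $x_e$ for every pair $e$ of vertices in different parts. Its number of $m$-cliques is
\begin{equation}\label{eq:count}
c(G)=\sum_{v_1\in V_1,\dots,v_m\in V_m}\ \prod_{a<b}x_{v_av_b}\ <\ 2^L .
\end{equation}
For $j\ge1$ and $v\in V_j$, deleting the rest of $V_j$ leaves a graph $G|_v\in\G_{j-1}$, and
\begin{equation}\label{eq:down}
c(G)=\sum_{v\in V_j}c(G|_v).
\end{equation}

\begin{lemma}\label{lem:random}
Given any $G\in\G_j$, in time $\Ot(n^2)$ one can generate $Q$ integers $w_\sigma$ and $Q$ (dependent) random graphs $G^\sigma$, each uniformly distributed in $\G_j$, that always satisfy
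\[
c(G)\equiv\sum_\sigma w_\sigma\,c(G^\sigma)\pmod{2^L}.
\]
\end{lemma}

\begin{proof}
Independently for each pair $e$, draw $r_e$ uniformly from $\{0,\dots,2^L-1\}$. Then $r'_e=(x_e-r_e)\bmod 2^L$ is uniform as well. List the binary digits of $r_e$ and $r'_e$ as $x_e^{(1)},\dots,x_e^{(2L)}$, and their place values as $\lambda_1,\dots,\lambda_{2L}$. Each digit is an unbiased bit, and
\[
x_e\equiv\sum_{s=1}^{2L}\lambda_s\,x_e^{(s)}\pmod{2^L}.
\]
Let $\sigma$ range over the $Q$ ways to choose an index $\sigma(a,b)\in[2L]$ for every $1\le a<b\le m$. Substituting into \eqref{eq:count} and multiplying out gives
\[
c(G)\equiv\sum_\sigma\ \underbrace{\prod_{a<b}\lambda_{\sigma(a,b)}}_{w_\sigma}\ \cdot
\underbrace{\sum_{v_1,\dots,v_m}\ \prod_{a<b}x_{v_av_b}^{(\sigma(a,b))}}_{c(G^\sigma)}\pmod{2^L},
\]
where $G^\sigma$ gives each pair $e$ between $V_a$ and $V_b$ the bit $x_e^{(\sigma(a,b))}$. These bits come from different $r_e$, so they are independent, and $G^\sigma$ is uniform.
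\end{proof}

\subsection{From Parities to Single Bits}

Let $I$ be a finite set of \emph{items}, and let $f:I\to\{0,1\}$. Suppose that half of the items are marked \emph{blank}, and that $f$ vanishes on them. Given $h:I^K\to\{0,1\}$, a \emph{trial} on an item $z$ is the following experiment.
\begin{quote}
Draw a tuple in $I^K$, a position $k\in[K]$ and a blank item $z^\circ$, uniformly and independently. Evaluate $h$ on the tuple with its $k$th entry replaced by $z$, and again with that entry replaced by $z^\circ$. Return the XOR of the two values.
\end{quote}
Call $z$ \emph{good} if a trial on $z$ returns $f(z)$ with probability at least $3/5$, and \emph{bad} otherwise.

\begin{lemma}\label{lem:parity}
If $h(z_1,\dots,z_K)\ne f(z_1)\oplus\dots\oplus f(z_K)$ on at most $1/10$ of the tuples, then at most a $10/K$ fraction of the items are bad.
\end{lemma}

\begin{proof}
Let $W$ indicate that $h$ errs on a uniform tuple $(z_1,\dots,z_K)$, and let $\delta=\E[W]\le1/10$. Define
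\[
\err(z)=\frac1K\sum_{k=1}^K\E[W\mid z_k=z],
\]
which has mean $\delta$ over $z\in I$. In a trial on $z$, the first evaluation errs with probability $\err(z)$. The second errs with probability $\E[\err(z^\circ)]\le2\delta\le1/5$, since half of the items are blank. If neither errs, the trial returns $f(z)\oplus f(z^\circ)=f(z)$. Hence $z$ is good whenever $\err(z)\le1/5$.

Put $u=\err-\delta$ and $\rho=\E_z[u(z)^2]=\E_z[u(z)\err(z)]$. The variables $u(z_k)$ are independent and have mean zero, so the Cauchy--Schwarz inequality gives
\[
K\rho=\E\Big[W\cdot\sum_{k}u(z_k)\Big]\le\sqrt{\delta}\cdot\sqrt{K\rho}.
\]
Thus $\rho\le\delta/K\le1/(10K)$. A bad item has $u(z)>1/10$, so by Chebyshev's inequality the fraction of bad items is at most $100\rho\le10/K$.
\end{proof}

\section{Hardness of Oracle-Access OI}
\label{sec:hard}

We first prove an unconditional reduction, and then read off the lower bound. As usual, running-time bounds are taken to be at least the input length.

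\begin{theorem}\label{thm:main}
Suppose that $m$-cliques in $n$-vertex graphs can be counted in time $t(n)$. There exist, uniformly in $n$:
\begin{itemize}
\item a distribution $H_n$ on a set $Z_n$ of $\Ot(n^2)$-bit strings, sampleable in time $\Ot(n^2)$;
\item a Boolean predictor $\ps_n:Z_n\to\{0,1\}$, computable in time $\Ot(t(n))$;
\item a class $\A_n$ of $m$ distinguishers, each using $\Ot(n^3)$ time and $\Ot(n)$ queries;
\item a randomized oracle algorithm $R$, using $\Ot(n^2)$ time and $\polylog n$ queries,
\end{itemize}
such that the following holds for all large $n$. If $\pt:Z_n\to[0,1]$ is $(\A_n,\frac1{100m})$-OI with respect to $\ps_n$ and $H_n$, then $R^{\pt}$ counts the $m$-cliques of any $n$-vertex graph with probability at least $2/3$.
\end{theorem}

\begin{proof}
We describe Nature, the distinguishers and $R$ in turn.

\paragraph{Nature.}
The items of level $j\in[m]$ are $I_j=\G_j\times\{0,\dots,2L-1\}$. An item names one binary digit of a clique count:
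\[
f(G,i)=\lfloor c(G)/2^i\rfloor\bmod2 .
\]
The items with $i\ge L$ are blank; $f$ vanishes on them by \eqref{eq:count}. An individual is a tuple $(j,z_1,\dots,z_K)$ with $j\in[m]$ and $z_1,\dots,z_K\in I_j$. The distribution $H_n$ draws $j$ uniformly,\footnote{To sample with a bounded number of fair coins, give each level a dyadic probability of at least $1/(2m)$. The bound $1/25$ in the proof of Claim~\ref{cl:step} becomes $2/25$, which still suffices.} and then draws the items uniformly and independently. The outcome is
\[
\ps(j,z_1,\dots,z_K)=f(z_1)\oplus\dots\oplus f(z_K).
\]
Evaluating $\ps$ takes $K$ clique counts, on graphs that can be padded to $n$ vertices with isolated vertices. This gives the first two items of the theorem.

\paragraph{The distinguishers.}
Given $\pt$, let $h_j(z_1,\dots,z_K)$ be $1$ if $\pt(j,z_1,\dots,z_K)\ge1/2$, and $0$ otherwise. Say that $\pt$ is \emph{accurate on level $j$} if $h_j$ differs from $\ps(j,\cdot)$ on at most $1/10$ of $I_j^K$. Every predictor is deemed accurate on level~$0$. We take $\A_n=\{A_1,\dots,A_m\}$, defined by the two algorithms below.

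\algbox{Algorithm 1: $\Count_j^{\pt}(G)$, for $G\in\G_j$}{
If $j=0$, then $G$ has only $m$ vertices; return $c(G)$. Otherwise, run $O(\log n)$ independent rounds of the following, and return the most frequent result.
\begin{enumerate}
\item Generate the $w_\sigma$ and $G^\sigma$ of Lemma~\ref{lem:random}.
\item For each $\sigma$ and each $i<L$, let $\beta_{\sigma,i}$ be the majority of $O(\log n)$ independent trials on the item $(G^\sigma,i)$, using $h_j$.
\item The result of the round is $\big(\sum_\sigma w_\sigma\sum_{i<L}2^i\beta_{\sigma,i}\big)\bmod2^L$.
\end{enumerate}}

\algbox{Algorithm 2: Distinguisher $A_j^{\pt}(y,o)$}{
If $y$ is not on level $j$, output $0$. Otherwise, write $y=(j,(G_1,i_1),\dots,(G_K,i_K))$.
\begin{enumerate}
\item For each $k\in[K]$, compute $\hat c_k=\sum_{v\in V_j}\Count_{j-1}^{\pt}(G_k|_v)$.
\item Form the guess $g=\bigoplus_k\big(\lfloor\hat c_k/2^{i_k}\rfloor\bmod 2\big)$. Output $1$ if $o=g$, and $0$ otherwise.
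\end{enumerate}}

With any oracle, $\Count_j$ uses $\Ot(n^2)$ time and $\polylog n$ queries. The distinguisher $A_j$ calls $\Count_{j-1}$ at most $Kn$ times, which gives the third item of the theorem.

\begin{claim}[accuracy gives exact counts]\label{cl:count}
If $\pt$ is accurate on level $j$, then for every $G\in\G_j$ we have $\Count_j^{\pt}(G)=c(G)$, except with probability at most $1/(4Kn)$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:count}]
The case $j=0$ is immediate, so let $j\ge1$ and consider one round. Each $G^\sigma$ is uniform and appears in $2L$ items. By Lemma~\ref{lem:parity} and a union bound, the probability that some $(G^\sigma,i)$ is bad is at most
\[
Q\cdot2L\cdot\frac{10}K=\frac15 .
\]
If all of them are good, then by the Chernoff bound all $QL$ majorities equal the true digits, except with probability at most $1/10$. In that case the round returns $c(G)$, by Lemma~\ref{lem:random} and because $0\le c(G)<2^L$. Each round therefore succeeds with probability at least $7/10$. The claim follows by applying the Chernoff bound to the rounds.
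\end{proof}

\begin{claim}[exact counts force accuracy]\label{cl:step}
If $\pt$ is accurate on level $j-1$, and $A_j$ has advantage at most $1/(100m)$, then $\pt$ is accurate on level $j$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:step}]
Fix $y$ on level $j$. By \eqref{eq:down}, Claim~\ref{cl:count} and a union bound, the guess $g$ equals $\ps(y)$ with some probability $\gamma\ge3/4$. The modeled outcome $\tilde o$ is independent of $g$, and differs from $\ps(y)$ with probability $d(y)=|\pt(y)-\ps(y)|$. Hence, for this $y$,
\[
\Pr[g=o^*]-\Pr[g=\tilde o]
=\gamma-\big(\gamma(1-d(y))+(1-\gamma)d(y)\big)
=(2\gamma-1)\,d(y)\ \ge\ \tfrac12\,d(y).
\]
Level $j$ has probability $1/m$, and $A_j$ outputs $0$ elsewhere. So the bound on the advantage implies that $d$ has mean at most $1/50$ on level $j$. Rounding $\pt(y)$ can give the wrong bit only if $d(y)\ge1/2$. By Markov's inequality, this happens on at most $1/25$ of the level.
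\end{proof}

\paragraph{The reduction.}
Let $\pt$ be $(\A_n,\frac1{100m})$-OI. Applying Claim~\ref{cl:step} for $j=1,\dots,m$ shows that $\pt$ is accurate on level $m$.

Given an $n$-vertex graph $\Gamma$, pad it with isolated vertices to $2m\nu\ge n$ vertices, and cut these into $2m$ blocks of size $\nu$. Each sequence of $m$ blocks, with repetition allowed, defines a graph in $\G_m$. Its parts are copies of those blocks, and two vertices in different parts are adjacent exactly when their originals are adjacent in $\Gamma$. (In particular, two copies of one vertex are never adjacent.) The clique counts of these $(2m)^m$ graphs add up to the number of ordered $m$-cliques of $\Gamma$.

The algorithm $R$ runs $\Count_m^{\pt}$ on each of these graphs, adds the results, and divides by $m!$. By Claim~\ref{cl:count}, it fails with probability at most $(2m)^m/(4Kn)$, which is below $1/3$ for large $n$.
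\end{proof}

\begin{corollary}\label{cor:main}
Suppose further that no randomized algorithm counts $m$-cliques in time $o(\ell(n))$. If the predictors $\{\pt_n:Z_n\to[0,1]\}$ are computable in time $T(n)=\ell(n)\cdot\log^{-\omega(1)}n$, then for infinitely many $n$, $\pt_n$ fails to be $(\A_n,\frac1{100m})$-OI with respect to $\ps_n$ and $H_n$.
\end{corollary}

\begin{proof}
Suppose not. Run $R$ and answer its queries by evaluating $\pt_n$, using brute force for the finitely many exceptional $n$. Since $T(n)=\Omega(n^2)$,\footnote{For Turing machines, the model of \cite{DKRRY}, our convention on running times loses nothing. A machine that takes fewer than $\nu^2$ steps never gets past the first item of an individual on level $m$. A trial then returns $0$ whenever $k\ne1$, so every item with $f=1$ is bad. A uniform graph has a clique with probability at least $2^{-\binom m2}\ge1/Q$, so these items form a fraction of at least $1/(2QL)>10/K$. By Lemma~\ref{lem:parity}, the predictor is not accurate on level $m$, and so it is not OI.} this counts $m$-cliques in randomized time $(n^2+T(n))\cdot\polylog n=o(\ell(n))$, a contradiction.
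\end{proof}

Taking $\ell(n)=n^{\alpha m}$ gives the bound $n^{\alpha m}\cdot\log^{-\omega(1)}n$ of \cite[Theorem~5]{DKRRY}.

\paragraph{Circuits.}
The reduction uses $\pt$ only as an oracle. An OI predictor of circuit size $S$ therefore yields a randomized circuit of size $\Ot(S+n^2)$ that counts $m$-cliques. Taking the majority of $O(n^2)$ runs and fixing the coins makes this circuit deterministic. Thus an $n^{\Omega(m)}$ circuit lower bound for counting $m$-cliques implies one for OI predictors.

\begin{thebibliography}{DKRRY21}

\bibitem[BBB19]{BBB}
E.~Boix-Adser\`a, M.~Brennan, and G.~Bresler.
The average-case complexity of counting cliques in Erd\H{o}s--R\'enyi hypergraphs.
In \emph{FOCS}, 2019. arXiv:1903.08247.

\bibitem[BLR93]{BLR}
M.~Blum, M.~Luby, and R.~Rubinfeld.
Self-testing/correcting with applications to numerical problems.
\emph{J. Comput. Syst. Sci.}, 47(3), 1993.

\bibitem[DKRRY21]{DKRRY}
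C.~Dwork, M.~P. Kim, O.~Reingold, G.~N. Rothblum, and G.~Yona.
Outcome indistinguishability.
In \emph{STOC}, 2021. Numbering follows arXiv:2011.13426.

\bibitem[DLLT23]{DLLT}
C.~Dwork, D.~Lee, H.~Lin, and P.~Tankala.
From pseudorandomness to multi-group fairness and back.
In \emph{COLT}, 2023. arXiv:2301.08837.

\bibitem[DLW20]{DLW}
M.~Dalirrooyfard, A.~Lincoln, and V.~Vassilevska Williams.
New techniques for proving fine-grained average-case hardness.
In \emph{FOCS}, 2020.

\bibitem[FK00]{FK}
U.~Feige and J.~Kilian.
Two-prover protocols: low error at affordable rates.
\emph{SIAM J. Comput.}, 30(1), 2000.

\bibitem[GL89]{GL}
O.~Goldreich and L.~A. Levin.
A hard-core predicate for all one-way functions.
In \emph{STOC}, 1989.

\bibitem[GNW11]{GNW}
O.~Goldreich, N.~Nisan, and A.~Wigderson.
On Yao's XOR-lemma.
In \emph{Studies in Complexity and Cryptography}, Springer, 2011.

\bibitem[Gol20a]{Gol20a}
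O.~Goldreich.
On counting $t$-cliques mod 2.
ECCC TR20-104, 2020.

\bibitem[Gol20b]{Gol20b}
O.~Goldreich.
Memo on the main result of Boix-Adser\`a, Brennan and Bresler, 2020.
\url{https://www.wisdom.weizmann.ac.il/~oded/MC/on-bbb.pdf}.

\bibitem[GR17]{GR17}
O.~Goldreich and G.~N. Rothblum.
Worst-case to average-case reductions for subclasses of P.
ECCC, 2017.

\bibitem[GR18]{GR18}
O.~Goldreich and G.~N. Rothblum.
Counting $t$-cliques: Worst-case to average-case reductions and direct interactive proof systems.
In \emph{FOCS}, 2018. ECCC TR18-046.

\bibitem[HS21]{HS21}
S.~Hirahara and N.~Shimizu.
Nearly optimal average-case complexity of counting bicliques under SETH.
In \emph{SODA}, 2021. arXiv:2010.05822.

\bibitem[HS23]{HS23}
S.~Hirahara and N.~Shimizu.
Hardness self-amplification: Simplified, optimized, and unified.
In \emph{STOC}, 2023. ECCC TR23-026.

\bibitem[IJKW10]{IJKW}
R.~Impagliazzo, R.~Jaiswal, V.~Kabanets, and A.~Wigderson.
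Uniform direct product theorems: Simplified, optimized, and derandomized.
\emph{SIAM J. Comput.}, 39(4), 2010.

\end{thebibliography}

\end{document}
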